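\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}

\title{A Cube-Root Barrier for Nonmonotone Proximal Alternating Updates in Symmetric Matrix Factorization with a Fixed Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far parameter tuning can accelerate the average-type nonmonotone alternating updating method (A-NAUM) of Yang, Wan, Zhang and Liang. We consider its proximal updates with a fixed relaxation parameter $\alpha>0$ and a fixed symmetry penalty $\lambda>0$. The problem is the unregularized factorization, at exact rank, of a fully observed positive semidefinite matrix with nonzero eigenvalues in $[1,\kappa]$. We count the iterations needed in the worst case to halve the objective near a solution, when the proximal parameters are chosen optimally subject only to the objective never exceeding its initial value. For $\frac12\le\alpha\le2$, the count is $\Theta(\lambda+\sqrt{\kappa/\lambda}+(2\alpha-1)\kappa/\lambda)$. For fixed $\alpha<\frac12$, it is $\sqrt{\kappa/\lambda}+(1+\lambda)^{1-s}(\kappa+\lambda)^s$ up to a logarithmic factor, where $s\in(0,\frac12)$ solves $\cos\pi s=(\alpha/(1-\alpha))^s$. Hence no such $\alpha$ and $\lambda$, and no line search of monotone, max or average type, can beat the order $\kappa^{1/3}$. The only fixed $\alpha\in(0,2]$ that attains this order is $\frac12$. A-NAUM achieves the upper bounds with periodic trial parameters, and the lower bounds also hold for symmetric nonnegative matrix factorization with column-wise updates.
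\end{abstract}

\section{Introduction}

A symmetric factorization $M\approx XX^\top$ is often computed by letting the two factors differ and penalizing their difference \cite{zhu,li}. Yang, Wan, Zhang and Liang \cite{ywzl} develop this approach for the general objective
\[
\Psi(X)+\Phi(Y)+\tfrac12\|\mathcal{A}(XY^\top)-\bm b\|^2+\tfrac{\lambda}{2}\|X-Y\|_F^2 .
\]
Their method, A-NAUM, builds on that of Yang, Pong and Chen \cite{ypc} and leaves the user three kinds of choices. The first is the penalty $\lambda$. The second is a relaxation parameter $\alpha$, whose partner $\beta=\alpha/(\alpha-1)$ is allowed to be negative. The third is a pair of proximal parameters $\mu_k,\sigma_k$, proposed afresh at each iteration and screened by a nonmonotone line search.

Theorems 5.3 and 5.4 of \cite{ywzl} give linear convergence when the Kurdyka--{\L}ojasiewicz exponent is at most $\frac12$, but do not relate the rate to the data. In Table 1 of that paper, the iteration count varies by a factor of about forty with $(\alpha,\lambda)$. This raises the question of \emph{how fast the method can be when all three choices are made ideally}. A lower bound must then cover every sequence of proximal parameters, so the spectral radius of one iteration matrix does not settle it.

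We answer the question for the proximal updates on the basic instance
\begin{equation}\label{model}
\min_{X,Y\in\mathbb{R}^{n\times r}}\ \F_\lambda(X,Y):=\tfrac12\|XY^\top-M\|_F^2+\tfrac{\lambda}{2}\|X-Y\|_F^2,
\end{equation}
where $M\succeq0$ has rank $r$ and its nonzero eigenvalues lie in $[1,\kappa]$. Our measure is the worst-case number of iterations needed to halve $\F_\lambda$ near a solution (Definition \ref{def:T}). The parameters $\alpha>0$ and $\lambda$ stay fixed during a run. We obtain the following results.
\begin{itemize}
\item \textbf{A cube-root barrier.} For all $\alpha>0$ and $\lambda>0$, the method needs $\Omega(\kappa^{1/3})$ iterations under any rule that keeps the objective at or below its initial value. This order is attained at $\alpha=\frac12$ (that is, $\beta=-1$) and $\lambda=\kappa^{1/3}$.

\item \textbf{The exact exponent for each $\alpha\in(0,2]$.} With the best $\lambda>0$, the complexity is $\kappa^{e(\alpha)+o(1)}$, where
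\[
e(\alpha)=\begin{cases}1/(3-2s),&0<\alpha<\frac12,\\ 1/3,&\alpha=\frac12,\\ 1/2,&\frac12<\alpha\le2,\end{cases}
\]
and $s=s(\alpha)$ is the unique solution in $(0,\frac12)$ of
\begin{equation}\label{eq:s}
\cos\pi s=\Big(\frac{\alpha}{1-\alpha}\Big)^{s}.
\end{equation}
For example, $s(\frac15)=\frac14$ and $e(\frac15)=\frac25$. We also find the dependence on $\lambda$, up to constants for $\alpha\ge\frac12$ and up to a logarithmic factor for $\alpha<\frac12$.

\item \textbf{Consequences for the actual algorithm.} With suitable inputs, A-NAUM attains the upper bounds locally without backtracking. The lower bounds remain valid for the nonnegative model and the hierarchical updates used in the experiments of \cite{ywzl}.
\end{itemize}

Section \ref{sec:pre} defines the complexity measure and reduces it to a linear problem. Section \ref{sec:main} states the results and relates them to earlier work. Sections \ref{sec:low} and \ref{sec:up} prove the lower and upper bounds, and Section \ref{sec:con} lists what remains open.

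\section{Notation and preliminaries}\label{sec:pre}

For a self-adjoint operator $A$, we write $A[v]:=\langle Av,v\rangle$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants; with a subscript, the constants may depend on that subscript. Throughout, $\alpha>0$, $\lambda\ge0$, $\kappa\ge1$, and
\[
m:=1+\lambda,\qquad L:=\kappa+\lambda .
\]

\subsection{The method and its halving time}

For \eqref{model}, the auxiliary variable of A-NAUM is $Z=XY^\top-\alpha^{-1}(XY^\top-M)$. The proximal updates (U1a) and (V1a) of \cite{ywzl} therefore send $(X,Y)$ to
\begin{equation}\label{iter}
\begin{aligned}
U&=X-\big[(XY^\top-M)Y+\lambda(X-Y)\big]\big(\alpha Y^\top Y+(\lambda+\mu)I\big)^{-1},\\
V&=Y-\big[(XY^\top-M+\alpha(U-X)Y^\top)^\top U+\lambda(Y-U)\big]\big(\alpha U^\top U+(\lambda+\sigma)I\big)^{-1}.
\end{aligned}
\end{equation}
These formulas also define the limiting case $\alpha=1$. Let $\F^k$ be the objective value at the $k$th iterate. A-NAUM accepts $(U,V)$ if
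\begin{equation}\label{test}
\F_\lambda(U,V)\le\mathcal R_k-\tfrac c2\big(\|U-X^k\|_F^2+\|V-Y^k\|_F^2\big),
\end{equation}
where $\mathcal R_0=\F^0$ and $\mathcal R_k=(1-p_k)\mathcal R_{k-1}+p_k\F^k$ with $p_k\in(0,1]$, following \cite{zh}. Otherwise it backtracks. Thus $\F^k\le\mathcal R_k\le\F^0$. The monotone rule and the max-type rule \cite{gll,ypc} also ensure $\F^k\le\F^0$.

\begin{definition}[\textbf{Halving time}]\label{def:T}
An \emph{admissible run} is a sequence generated by \eqref{iter}, with arbitrary $\mu_k,\sigma_k>0$, such that $\F^k\le\F^0$ throughout. The \emph{halving time} $T(\alpha,\lambda,\kappa)$ is the least $N$ with the following property. For every instance of \eqref{model}, of any dimensions, and every $X_*\in\mathbb{R}^{n\times r}$ with $X_*X_*^\top=M$, each point in some neighborhood of $(X_*,X_*)$ starts an admissible run with $\F^k\le\frac12\F^0$ for some $k\le N$.
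\end{definition}

The run may depend on the instance and on the starting point. A lower bound on $T$ therefore covers every way of proposing trial parameters and of backtracking.

\subsection{The linearized iteration}

By orthogonal invariance, assume that the only nonzero entries of $X_*$ are $(X_*)_{jj}=\sqrt{\gamma_j}$, with $\gamma_j\in[1,\kappa]$ for $j\le r$. Put $\gamma_i=0$ for $i>r$ and $\bm x_*=(X_*,X_*)$. Define self-adjoint operators on $\mathbb{R}^{n\times r}$ by
\[
G\Delta=\Delta X_*^\top X_*,\quad J\Delta=X_*\Delta^\top X_*,\quad K=G+\lambda I,\quad B=J-\lambda I,\quad H_\pm=K\pm B .
\]
The spectrum of $K$ lies in $[m,L]$. For $v=(\xi,\eta)$, the quadratic part of $\F_\lambda(\bm x_*+v)$ is the \emph{energy}
\[
\E(v)=\tfrac12K[\xi]+\tfrac12K[\eta]+\langle B\xi,\eta\rangle=\tfrac14H_+[\xi+\eta]+\tfrac14H_-[\xi-\eta].
\]
The linearization of \eqref{iter} at $\bm x_*$ is
\begin{equation}\label{lin}
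\begin{aligned}
\xi^+&=\xi-(\alpha G+(\lambda+\mu)I)^{-1}(K\xi+B\eta),\\
\eta^+&=\eta-(\alpha G+(\lambda+\sigma)I)^{-1}\big(K\eta+B\xi^++(\alpha-1)J(\xi^+-\xi)\big).
\end{aligned}
\end{equation}
We write $\E_k$ for the energy after $k$ steps. All these operators split over three kinds of \emph{cells} of matrix entries.
\begin{itemize}
\item On an \emph{outer} cell $\{(i,j)\}$ with $i>r$, we have $J=0$, $H_+=\gamma_j$ and $H_-=\gamma_j+2\lambda$.
\item On a \emph{diagonal} cell $\{(j,j)\}$, we have $J=\gamma_j$, $H_+=2\gamma_j$ and $H_-=2\lambda$.
\item On a \emph{pair} cell $\{(i,j),(j,i)\}$ with $i<j\le r$, we have $G=\operatorname{diag}(\gamma_j,\gamma_i)$, $H_+=q_+q_+^\top$ and $H_-=q_-q_-^\top+2\lambda I$, where $q_\pm=(\sqrt{\gamma_j},\pm\sqrt{\gamma_i})^\top$.
\end{itemize}
On the cell of $(i,j)$, the only nonzero eigenvalue of $H_+$ is $h=\gamma_i+\gamma_j\ge1$. Moreover, $G\preceq hI$ and $H_-\succeq2\lambda I$ there.

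A \emph{half-step on $\xi$} with parameter $\nu>0$ applies the first line of \eqref{lin} with $\mu=\nu$ and leaves $\eta$ unchanged. A half-step on $\eta$ is defined symmetrically. These are the limits of \eqref{lin} as $\sigma\to\infty$ and $\mu\to\infty$, respectively. On an outer cell, \eqref{lin} is exactly a product of two half-steps. A \emph{schedule} is a finite list of half-steps. It is \emph{safe} if, from every starting vector, the energy never exceeds its initial value. Concatenations of safe schedules are safe.

\begin{lemma}[\textbf{Transfer to the nonlinear method}]\label{lem:transfer}
The following statements hold.
\begin{itemize}
\item[\rm(i)] Fix an instance and $v$ with $\E(v)>0$. Suppose that no trajectory of \eqref{lin} from $v$ of length $k\le N$ satisfies both $\max_{j\le k}\E_j\le2\E_0$ and $\E_k\le\frac9{16}\E_0$. Then, for all small $\varepsilon>0$, no admissible run from $\bm x_*+\varepsilon v$ halves the objective within $N$ iterations. In particular, $T>N$.
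\item[\rm(ii)] Suppose that a schedule of length $N$ is safe and gives $\E_N\le\frac14\E_0$ for every instance and starting vector. Then $T\le N+2$. Moreover, for each instance, A-NAUM has inputs and $(N+2)$-periodic trial parameters with which, from all points near $\bm x_*$, it never backtracks and satisfies $\F^k\le2^{-\lfloor k/(N+2)\rfloor}\F^0$. If $\alpha\ge\frac12$, the weights $p_k$ can be arbitrary.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:transfer}.
\end{proof}

Finally, for $\alpha<\frac12$, set
\begin{equation}\label{eq:f}
a=\frac{\alpha}{1-\alpha},\quad f(x)=\frac{1-x}{1+ax},\quad g=\log|f|,\quad \psi(y)=sy^s\int_y^\infty g(x)x^{-s-1}\,dx .
\end{equation}
The \emph{root} of a half-step with parameter $\nu$ is $t=\lambda+\nu/(1-\alpha)$. It can be any number greater than $\lambda$. For an eigenvalue $z=\gamma_j+\lambda$ of $K$, we have
\begin{equation}\label{eq:mult}
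1-\frac{z}{\alpha\gamma_j+\lambda+\nu}=f(z/t).
\end{equation}
Equation \eqref{eq:s} says that $\int_0^\infty g(x)x^{-s-1}dx=0$. Lemma \ref{lem:tech} verifies this and deduces that, for some $c_0=c_0(\alpha)\in(0,1]$,
\begin{equation}\label{eq:psi}
c_0\min\{y,1\}\le\psi(y)\le\log(1/a)\qquad\text{for all }y>0 .
\end{equation}

\section{Local complexity of A-NAUM}\label{sec:main}

\subsection{Main results}

\begin{theorem}\label{thm:large}
Suppose that $\frac12\le\alpha\le2$ and $\lambda>0$. Then
\[
T(\alpha,\lambda,\kappa)\ \asymp\ \lambda+\sqrt{\kappa/\lambda}+(2\alpha-1)\,\kappa/\lambda .
\]
\end{theorem}

\begin{theorem}\label{thm:small}
Suppose that $0<\alpha<\frac12$, and let $s$ be given by \eqref{eq:s}. Then $T(\alpha,0,\kappa)\asymp_\alpha\kappa^s$. For $\lambda>0$,
\[
m^{1-s}L^s+\sqrt{\kappa/\lambda}\ \lesssim_\alpha\ T(\alpha,\lambda,\kappa)\ \lesssim_\alpha\ m^{1-s}L^s+\sqrt{\kappa/\lambda}\,\log^{3/2}(2+\kappa/\lambda).
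\]
\end{theorem}

The lower bounds in both theorems follow from Propositions \ref{prop:drift}--\ref{prop:cos}, and the upper bounds are proved in Section \ref{sec:up}. We next optimize the penalty.

\begin{corollary}[\textbf{Cube-root barrier}]\label{cor}
Let $T_*(\alpha,\kappa):=\inf_{\lambda>0}T(\alpha,\lambda,\kappa)$.
\begin{itemize}
\item[\rm(i)] For all $\alpha>0$, we have $T_*\gtrsim\kappa^{1/3}$, with an absolute constant.
\item[\rm(ii)] If $\frac12\le\alpha\le2$, then $T_*\asymp\kappa^{1/3}+\sqrt{(2\alpha-1)\kappa}$.
\item[\rm(iii)] If $0<\alpha<\frac12$, then $\kappa^{1/(3-2s)}\lesssim_\alpha T_*\lesssim_\alpha\kappa^{1/(3-2s)}\log^{3/2}(2+\kappa)$.
\end{itemize}
\end{corollary}
\begin{proof}
\textit{Statement (i).} For $\alpha\ge\frac19$, Propositions \ref{prop:drift} and \ref{prop:bal} give $T^3\gtrsim\lambda\cdot\kappa/\lambda$. For $\alpha\le\frac19$, apply Proposition \ref{prop:cos} with $\bar\alpha=\frac19$, for which $s=\frac13$.

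\textit{Statement (ii).} Theorem \ref{thm:large} gives $T^2\gtrsim(2\alpha-1)\kappa$, which together with (i) is the lower bound. For the upper bound, take $\lambda=\kappa^{1/3}+\sqrt{(2\alpha-1)\kappa}$.

\textit{Statement (iii).} Theorem \ref{thm:small} gives $T^{3-2s}\gtrsim_\alpha\lambda^{1-s}\kappa^s(\kappa/\lambda)^{1-s}=\kappa$. For the upper bound, take $\lambda=\kappa^{(1-2s)/(3-2s)}$.
\end{proof}

All upper bounds come from Lemma \ref{lem:transfer}(ii), so they are local linear convergence rates of A-NAUM itself. Proposition \ref{prop:nmf} extends the lower bounds to nonnegative factorization.

\subsection{Comparisons with existing results}

The closest earlier rate analysis is that of Oseledets, Rakhuba and Uschmajew \cite{oru}. They linearize over-relaxed alternating minimization for unpenalized low-rank problems and use Young's theory to find the best \emph{constant} relaxation factor in $(0,2)$. Over-relaxed factorization was used earlier for matrix completion in \cite{wyz}. For over-relaxed ADMM with constant parameters, Nishihara et al.\ \cite{nish} prove a lower bound of square-root order in the condition number. Our lower bounds allow arbitrary parameter sequences, as well as relaxation factors $1/\alpha$ larger than $2$.

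The function $f$ in \eqref{eq:f} is the amplification factor of the $\theta$-method with $\theta=\alpha$. At $\alpha=0$, products of such factors are polynomials, and the optimal exponent $\frac12$ comes from Chebyshev steps \cite{young}. At $\alpha=\frac12$, they are the rational functions of Zolotarev's problem, whose cost is logarithmic \cite{wach}. The exponent $s(\alpha)$ interpolates between these cases, and we know of no earlier occurrence of it in this setting. Averaging $\log|f|$ against a test measure is a standard device of potential theory \cite{st}, and the two integrals behind \eqref{eq:s} are classical in the theory of entire functions \cite{boas}. Acceleration by individually unstable steps is also the principle of the schedules in \cite{agz,ap,wmyz}.

The results also give the cost of the exact penalty condition in \cite[Theorem 3.1]{ywzl}. At a solution of \eqref{model} with $r<n$ and $\|M\|=\kappa$, that condition reads $\lambda>\kappa/2$. By Proposition \ref{prop:drift}, it forces $T\ge\kappa/42$ for every $\alpha>0$. Smaller penalties are legitimate for \eqref{model}, since every $\lambda>0$ is exact there \cite{hu}.

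\section{Complexity analysis I: lower bounds}\label{sec:low}

In this section, we identify three obstructions. The first is that a large penalty prevents the two factors from moving together quickly.

\begin{proposition}\label{prop:drift}
For all $\alpha>0$, we have $T\ge\max\{1,\lambda/21\}$. Moreover, if $\lambda\ge6$, then half-steps with parameters $\nu_i$, started from $\xi=\eta=1$ on an outer cell with $\gamma_j=1$, lead to an energy
\begin{equation}\label{eq:drift}
\E\ \ge\ \E_0\exp\Big(-\sum_i\frac{6}{\lambda+\nu_i}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Clearly $T\ge1$, so assume $\lambda\ge6$ and put $\theta=1-2/\lambda$. A half-step on $\xi$ reads
\[
\xi^+=(1-w)\xi+w(\eta-\xi/\lambda),\qquad w=\frac{\lambda}{\alpha+\lambda+\nu}\in(0,1).
\]
If $\xi,\eta>0$ and $\theta\le\xi/\eta\le1/\theta$, then $\eta-\xi/\lambda\in[\theta\eta,\eta]$. Hence this cone is invariant. Within it, $\eta\ge\theta\xi$ gives
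\[
\xi^+\ge\Big(1-\frac{3}{\lambda+\nu}\Big)\xi\ge e^{-6/(\lambda+\nu)}\xi .
\]
The same holds for half-steps on $\eta$. Since $\E=\frac12(\xi^2+\eta^2)+\frac\lambda2(\xi-\eta)^2\ge\xi\eta$ and $\E_0=1$, we obtain \eqref{eq:drift}. After $k$ iterations of \eqref{lin}, it gives $\E_k\ge e^{-12k/\lambda}\E_0$. As $\frac1{12}\log\frac{16}9>\frac1{21}$, Lemma \ref{lem:transfer}(i) completes the proof.
\end{proof}

The second obstruction is that a small penalty removes an imbalance between the factors slowly. The imbalance moves at a speed controlled by the residual, and the line search limits the residual.

\begin{proposition}\label{prop:bal}
Suppose that $\lambda>0$.
\begin{itemize}
\item[\rm(i)] For all $\alpha>0$, we have $T\ge\frac1{24}\min\{\alpha,1\}\sqrt{\kappa/\lambda}$.
\item[\rm(ii)] If $\frac12<\alpha\le2$, then $T\ge\frac1{288}(2\alpha-1)\kappa/\lambda$.
\end{itemize}
\end{proposition}
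\begin{proof}
Put $\epsilon=\lambda/\kappa$. Both claims are trivial unless $\epsilon\le1$. On a diagonal cell with $\gamma_j=\kappa$, let $x=\xi+\eta$ and $y=\xi-\eta$, so that $\E=\frac\kappa2(x^2+\epsilon y^2)$. By \eqref{lin}, the increments of $\xi$ and $\eta$ are
\[
\delta_1=-w_1(x+\epsilon y),\qquad \delta_2=-w_2\big(x-\epsilon y+(\alpha-\epsilon)\delta_1\big),\qquad 0<w_1,w_2\le\frac1{\alpha+\epsilon}.
\]
Consequently,
\begin{equation}\label{eq:speed}
|y^+-y|\le3(|x|+\epsilon|y|)/\alpha .
\end{equation}
Start from $(x,y)=(0,1)$ and consider a trajectory satisfying the two inequalities in Lemma \ref{lem:transfer}(i). It has $x^2+\epsilon y^2\le2\epsilon$ throughout, and it ends with $y\le\frac34$.

\textit{Statement (i).} By the Cauchy--Schwarz inequality, $|x|+\epsilon|y|\le2\sqrt\epsilon$. By \eqref{eq:speed}, the trajectory has at least $\alpha/(24\sqrt\epsilon)$ steps.

\textit{Statement (ii).} Let $\vartheta=2\alpha-1\le3$. We may assume $\epsilon\le\vartheta/4$, since otherwise the claim follows from $T\ge1$. Put $\alpha'=\alpha-\epsilon$ and $W=w_1+w_2-\alpha'w_1w_2$. Then $w_2\le W\le1/\alpha'$ and
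\[
x^+=(1-W)x-\epsilon(W-2w_2)y .
\]
Since $2\alpha'-1\ge\vartheta/2$, we have $1-|1-W|=\min\{W,2-W\}\ge W\vartheta/3$. Together with $|y|\le2$, this gives $|x^+|\le(1-W\vartheta/3)|x|+2\epsilon W$. By induction, $|x|\le6\epsilon/\vartheta$ throughout. Now \eqref{eq:speed} yields $|y^+-y|\le72\epsilon/\vartheta$, so at least $\vartheta/(288\epsilon)$ steps are needed.
\end{proof}

The third obstruction arises for $\alpha<\frac12$. A step that is effective on small eigenvalues then amplifies the error on large ones, and other steps must compensate.

\begin{proposition}\label{prop:cos}
Suppose that $0<\alpha\le\bar\alpha<\frac12$ and $\lambda\ge0$, and let $s=s(\bar\alpha)$. Then $T\gtrsim_{\bar\alpha}m^{1-s}L^s$.
\end{proposition}
\begin{proof}
Let $a,f,g,\psi,c_0$ be those of $\bar\alpha$. Roots are still computed from $\alpha$. Since $\alpha\le\bar\alpha$, the left-hand side of \eqref{eq:mult} has modulus at least $|f(z/t)|$. Proposition \ref{prop:drift} gives $T\gtrsim m$, so it suffices to prove $T\gtrsim_{\bar\alpha}m((L/m)^s-1)$ when $L>m$.

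\textit{Step 1: a measure on which no step makes much progress.} Let $\omega$ be the probability measure on $[m,L]$ with density proportional to $z^{-s-1}$. For every $t>0$, \eqref{eq:psi} gives
\begin{equation}\label{eq:dual}
\int g(z/t)\,d\omega(z)=\frac{m^{-s}\psi(m/t)-L^{-s}\psi(L/t)}{m^{-s}-L^{-s}}\ \ge\ \psi(m/t)-\delta,\qquad \delta:=\frac{\log(1/a)}{(L/m)^s-1}.
\end{equation}

\textit{Step 2: the instance.} Fix a horizon $N$. Since $f(x)$ and $xf'(x)$ are bounded for $x>0$, the functions $D(z)=\prod_{i=1}^{2k}|f(z/t_i)|$, with $k\le N$ and $t_i>0$, have a common Lipschitz constant on $[m,L]$. Hence there is a finitely supported probability measure $\omega'$ on $[m,L]$ with $\int D\,d\omega'\ge\int D\,d\omega-\frac1{16}$ for all of them.

Put $w=\min\{1,24/(c_0m)\}$. For each atom $z$ of $\omega'$, take a column with $\gamma_j=z-\lambda$ and two outer cells in it. These cells carry the same two-dimensional dynamics. Start them from two vectors that are orthogonal for $\E$, each of energy $\frac12w\,\omega'(\{z\})$. In an $\E$-orthonormal basis, let $A$ be the matrix of $k$ iterations with roots $t_1,\dots,t_{2k}$. The total energy of the two cells is multiplied by
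\[
\tfrac12\|A\|_F^2\ge|\det A|\ge D(z),
\]
because the determinant of a half-step is the left-hand side of \eqref{eq:mult}. If $w<1$, then $\lambda>23$. In that case, put the remaining energy $1-w$ into one more column, as in Proposition \ref{prop:drift}. Thus $\E_0=1$.

\textit{Step 3: the estimate.} If $w<1$, then $m/t_i\le2$ and $\lambda+\nu_i\ge t_i/2$. Therefore
\[
\frac{6}{\lambda+\nu_i}\le\frac{24}{m}\min\{m/t_i,1\}\le w\,\psi(m/t_i).
\]
For either value of $w$, Jensen's inequality, \eqref{eq:drift} and \eqref{eq:dual} now give, for $k\le N$,
\[
\E_k+\tfrac1{16}\ \ge\ \exp\sum_{i=1}^{2k}\Big(w\int g(z/t_i)\,d\omega-\frac{6(1-w)}{\lambda+\nu_i}\Big)\ \ge\ e^{-2kw\delta}.
\]
So $\E_k\le\frac9{16}$ requires $k\ge\log(8/5)/(2w\delta)$. Apply Lemma \ref{lem:transfer}(i) with $N$ the largest integer below this number, and use $1/w\ge c_0m/24$.
\end{proof}

\begin{proposition}\label{prop:nmf}
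Propositions \ref{prop:drift}--\ref{prop:cos} are witnessed by entrywise nonnegative matrices $M$ and nonnegative starting points arbitrarily close to a solution. For these, the bounds remain valid if the constraints $X,Y\ge0$ are imposed, and if either block uses the hierarchical-prox update {\rm(U3a)} or {\rm(V3a)} of \cite{ywzl}.
\end{proposition}
\begin{proof}
The starting vectors above occupy only diagonal cells and at most two outer cells per column. Let $\bm e=(1,1,1)^\top/\sqrt3$ and realize each instance with the block diagonal factor $X_*=\bigoplus_j\sqrt{\gamma_j}\,\bm e$. In block $j$, use $\bm e$ for the diagonal cell and an orthonormal basis of $\bm e^\perp$ for the outer cells.

The iteration \eqref{iter} preserves this block structure. Hence $Y^\top Y$ and $U^\top U$ are diagonal, the subproblems separate over columns, and the hierarchical and proximal updates coincide. For small $\varepsilon$, the entries inside the blocks stay positive over the whole horizon, uniformly in the parameters (see Appendix \ref{app:transfer}). The unconstrained minimizers are therefore feasible and also solve the constrained subproblems.
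\end{proof}

\section{Complexity analysis II: matching schedules}\label{sec:up}

By Lemma \ref{lem:transfer}(ii), it suffices to concatenate safe schedules so that the energy of each cell is divided by $4$ in at least one of them.

\subsection{The case $\frac12\le\alpha\le2$}

The next lemma is a discrete form of the usual multiplier estimate for a damped oscillator.

\begin{lemma}\label{lem:osc}
Suppose that $\alpha\ge\frac12$ and $\nu>0$, and put $Q=(2\alpha-1)G+(\lambda+2\nu)I$. Half-steps with parameter $\nu$ never increase the energy. Suppose further that, on some cell,
\[
K\preceq\tau Q,\qquad Q\preceq\tau H_-,\qquad Q[x]\le\tau H_+[x]\ \text{ for all }x\perp\ker H_+ .
\]
Then $N$ alternating half-steps give $\E_N\le2\tau\E_0/N$ on that cell.
\end{lemma}
\begin{proof}
Let $w_0=\xi$ and $w_1=\eta$, and let $w_{j+1}$ be the update of $w_{j-1}$. Then $\E_j=\E(w_j,w_{j+1})$, and $\delta_j=w_{j+1}-w_{j-1}$ satisfies
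\[
Q\delta_j+K(w_{j+1}+w_{j-1})+2Bw_j=0 .
\]
Taking inner products with $\delta_j$ and with $w_{j+1}+w_{j-1}$, we get
\begin{equation}\label{eq:two}
Q[\delta_j]=2(\E_{j-1}-\E_j),\qquad 2(\E_j+\E_{j-1})=K[\delta_j]+V_{j-1}-V_j ,
\end{equation}
where $x_j=w_{j+1}+w_j$, $y_j=w_{j+1}-w_j$ and $V_j=\frac12Q[x_j]+\frac12Q[y_j]+\langle Kx_j,y_j\rangle$. The first identity proves monotonicity. Since $2K=H_++H_-$ and $0\preceq H_\pm\preceq2\tau Q$,
\[
2|\langle Kx_j,y_j\rangle|\le\sqrt{2\tau H_+[x_j]\,Q[y_j]}+\sqrt{2\tau Q[x_j]\,H_-[y_j]}\le Q[x_j]+Q[y_j]+2\tau\E_j .
\]
Thus $-\tau\E_j\le V_j\le Q[x_j]+Q[y_j]+\tau\E_j$.

Adding one element of $\ker H_+$ to all $w_j$ changes neither the recursion nor the energies. We may therefore assume $x_0\perp\ker H_+$, and then $V_0\le5\tau\E_0$. Summing \eqref{eq:two} gives
\[
4N\E_N\le2\tau(\E_0-\E_N)+5\tau\E_0+\tau\E_N\le7\tau\E_0. \qedhere
\]
\end{proof}

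\begin{proof}[Proof of the upper bound in Theorem \ref{thm:large}]
We use two phases. In the first, $\nu=\lambda$. On a cell with $h\le\lambda$, we have $\lambda\ge1$, $K\preceq2\lambda I$ and $3\lambda I\preceq Q\preceq6\lambda I$. Lemma \ref{lem:osc} applies there with $\tau_1=6\lambda$.

In the second, $\nu=\sqrt{\kappa\lambda}$. With $\tau_2=1+2\sqrt{\kappa/\lambda}+(2\alpha-1)\kappa/\lambda$, we have $K\preceq\tau_2Q$ and $Q\preceq\tau_2\lambda I$. So the lemma applies with $\tau_2$ on every cell with $h>\lambda$.

Both phases are safe on all cells. Hence $T\le\lceil8\tau_1\rceil+\lceil8\tau_2\rceil+2$. The additive constants are absorbed because $\lambda+\sqrt{\kappa/\lambda}\ge1$.
\end{proof}

\subsection{The case $0<\alpha<\frac12$}

In this subsection, constants may depend on $\alpha$. We work with pairs $v=(\xi,\eta)$ modulo $\ker\E$, in the Hilbert norm $\|v\|^2=2\E(v)$. Different cells are orthogonal. For a function $u$ on $[m,L]$, define
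\[
\Pi_1(u)v=\big(u(K)K^{-1}(K\xi+B\eta),\,0\big),\qquad \Pi_2(u)v=\big(0,\,u(K)K^{-1}(K\eta+B\xi)\big).
\]
These operators are self-adjoint and satisfy $\Pi_i(u)\Pi_i(u')=\Pi_i(uu')$. In particular, $\Pi_i:=\Pi_i(1)$ is an orthogonal projection, and $\Pi_i(u)$ is monotone in $u$. By \eqref{eq:mult}, consecutive half-steps on block $i$ with roots $t_1,t_2,\dots$ act as $I-\Pi_i(1-P)$, where $P(z)=\prod_jf(z/t_j)$. Moreover,
\begin{equation}\label{eq:norm}
\|(I-\Pi_i(1-P))v\|^2=\|v\|^2+\Pi_i(P^2-1)[v].
\end{equation}
For each cell, let $z_-\le z_+$ be the extreme eigenvalues of $K$ on it.

\begin{lemma}\label{lem:spec}
If $\lambda=0$, then $\Pi_1+\Pi_2\succeq I$. If $\lambda>0$, the following hold on each cell.
\begin{itemize}
\item[\rm(i)] $\Pi_1+\Pi_2\succeq\min\{1-\lambda/z_+,\ \lambda/z_-\}\,I$.
\item[\rm(ii)] For $u>0$, at most one eigenvalue of $\Pi_1(u)+\Pi_2(u)$ is below $u(z_+)(1-\lambda/z_+)$. Such an eigenvalue is at most $2\lambda\sup_z u(z)/z$.
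\end{itemize}
\end{lemma}
\begin{proof}
Put $A=u(K)K^{-1}$. The operator $\Pi_1(u)+\Pi_2(u)$ acts on $\xi\pm\eta$ as $AH_\pm$. Its eigenvalues on the quotient are therefore the nonzero eigenvalues of $AH_\pm$. For outer and diagonal cells, the claims can be read off directly.

On a pair cell, $Aq_\pm q_\pm^\top$ has the nonzero eigenvalue $q_\pm^\top Aq_\pm\ge u(z_+)(1-\lambda/z_+)$. This settles $\lambda=0$, and (ii) follows by Weyl's inequalities. For (i), the matrix $K^{-1}H_-$ has trace $2$ and determinant $2\lambda(1/z_-+1/z_+)$. Its smaller eigenvalue is thus at least $\lambda/z_-$.
\end{proof}

We first build a stable block update. Its roots follow the density $t^{s-1}$, the counterpart of the measure in \eqref{eq:dual}.

\begin{lemma}[\textbf{Damping}]\label{lem:damp}
For each $t_0\in(\lambda,L]$, there is a function $u:(0,L]\to(0,1]$ with
\[
u(z)\asymp_\alpha\min\{z/t_0,1\},\qquad u(z)\ge\tfrac56\ \text{ for }z\ge t_0,
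\]
such that $\sX=I-\Pi_1(u)$ and $\sY=I-\Pi_2(u)$ are realized by safe schedules of length $O((L/t_0)^s)$. The operator $\sT=\sY\sX\sY$ satisfies $0\preceq\sT\preceq I$ and
\begin{equation}\label{eq:sand}
\tfrac13\big(\Pi_1(u)+\Pi_2(u)\big)\preceq I-\sT\preceq4\big(\Pi_1(u)+\Pi_2(u)\big).
\end{equation}
\end{lemma}
\begin{proof}
With $C_0$ from Lemma \ref{lem:tech}(ii), fix an integer $R\ge1$ such that $C_0-c_0(R-\frac12)\le-\log6$. Put $t_i=t_0(i/R)^{1/s}$ for $i\ge R$, and let $R'=\lceil R(2L/t_0)^s\rceil$, so that $t_{R'}\ge2L$. Use $R'$ copies of the root $t_{R'}$, followed by $t_{R'},t_{R'-1},\dots,t_R$.

Let $0<z\le L$. The initial copies contribute factors in $[0,1]$. Since $-g$ is convex on $[0,1)$, $g(0)=0$ and $1/s>2$,
\[
\sum_{i>R'}|g(z/t_i)|\le|g(z/t_{R'})|\sum_{i>R'}(R'/i)^2\le R'|g(z/t_{R'})| .
\]
Consider the partial product after the root $t_j$. If $z\le t_j$, all its factors lie in $[0,1]$. If $z\ge t_j$, the last display and Lemma \ref{lem:tech}(ii), with $\zeta=R(z/t_0)^s\ge j$, bound the logarithm of its modulus by
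\[
\sum_{i\ge j}g(z/t_i)\le C_0-c_0(j-\tfrac12)\le-\log6 .
\]
By \eqref{eq:norm}, the list is safe.

Let $P$ be the full product. Run the list twice and put $u=1-P^2$. Then $u\ge\frac56$ on $[t_0,L]$. For $z\le t_0$, we have $0\le P\le f(z/t_0)\le1-z/t_0$, so $u\ge z/t_0$. Also $1-f(x)\le2x$, and the reciprocals of the roots in the list sum to at most $(2R+1)/t_0$. Hence $u=O(z/t_0)$.

Finally, write $A_i=\Pi_i(u)$, so that $0\preceq A_i\preceq I$. Then $I-\sT=(I-\sY^2)+\sY A_1\sY$ and $A_2\preceq I-\sY^2\preceq2A_2$. In addition,
\[
\big|A_1[v]^{1/2}-A_1[\sY v]^{1/2}\big|\le\|A_2v\|\le A_2[v]^{1/2}.
\]
These relations give \eqref{eq:sand}.
\end{proof}

Damping alone removes an imbalance slowly. To accelerate it, we repeat one unstable half-step many times. Since $f(\infty)=-1/a$, this produces a long step of nearly the same relative length on all large eigenvalues. We lengthen these steps gradually, so that each temporary rise in energy is covered by the decrease already achieved.

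\begin{lemma}[\textbf{Amplification}]\label{lem:amp}
There is $\Lambda_0=\Lambda_0(\alpha)\ge2$ with the following property. If $\lambda>0$ and $\Lambda_0\le\Lambda\le L/\lambda$, then some safe schedule of length
\[
O\Big(\sqrt\Lambda\,\big(L/(\Lambda\lambda)\big)^s\log^{3/2}\Lambda\Big)
\]
has norm at most $\frac12$ on every cell with $\Lambda\lambda\le z_-\le2\Lambda\lambda$.
\end{lemma}
\begin{proof}
We enlarge $\Lambda_0$ as needed and divide the proof into four steps.

\textit{Step 1: the schedule.} Put $b=1/a>1$. Let $q$ be the least odd integer with $b^q\ge\sqrt\Lambda$, and set
\[
t_0=\frac{\Lambda\lambda}{2(1+b)q}\in[2\lambda,L],\qquad \phi(z)=f(z/t_0)\in(-b,1).
\]
Take $u,\sX,\sY,\sT$ from Lemma \ref{lem:damp}. Let $\sD=\sT^l$, where $l$ is the least integer with $(7/8)^l\le\Lambda^{-2}$. For $j=1,3,\dots,q$, define
\[
\Omega_j=\Pi_1(1-\phi^j),\qquad \sR_j=\sD(I-\Omega_j)\sD,
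\]
and put $\sR_{-1}=\sD^2$. The factor $I-\Omega_j$ consists of $j$ half-steps on $\xi$ with root $t_0$. For $j=-1,1,3,\dots,q$ in turn, the schedule applies $\sR_j$ exactly $n_j=\lceil C_1b^{j+2}\rceil$ times, where $C_1\ge16$ is fixed in Step 2. There are $O(\sqrt\Lambda)$ such rounds, each of length $O(l(L/t_0)^s+q)$. Since $l,q=O(\log\Lambda)$ and $s<\frac12$, the total length is as claimed.

Treating $\phi\ge0$ and $\phi<0$ separately, we find, for odd $j\ge1$ and $0\le i\le j$,
\begin{equation}\label{eq:scalar}
0\le1-\phi^j\lesssim_\alpha b^ju,\qquad 1-\phi^{j+2}\le\max\{3,b^2\}(1-\phi^j),\qquad \phi^{2i}-1\le b^j(1-\phi^j).
\end{equation}
Moreover, $f(x)=-b\big(1-\frac{1+b}{x+b}\big)$. By Bernoulli's inequality,
\begin{equation}\label{eq:long}
1-\phi(z)^q\ge\tfrac12\sqrt\Lambda\qquad\text{for }z\ge\Lambda\lambda .
\end{equation}
On a cell with $z_+\le t_0$, we have $\phi\in[0,1]$, so the schedule is safe there. From now on, fix a cell with $z_+>t_0$.

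\textit{Step 2: stability of each round.} Here $u(z_+)(1-\lambda/z_+)\ge\frac5{12}$. By Lemma \ref{lem:spec}(ii), \eqref{eq:sand} and the min-max principle, all eigenvalues of $\sT$ are at most $\frac78$, with at most one exception. An exceptional eigenvalue equals $1-O(\lambda/t_0)=1-O(\Lambda^{-1}\log\Lambda)$. Hence $\|\sT^{2l}(I-\sT)\|=O(\Lambda^{-1}\log\Lambda)$. By \eqref{eq:scalar} and \eqref{eq:sand},
\begin{equation}\label{eq:DOD}
0\preceq\sD\Omega_j\sD\preceq O(b^j)\,\sT^{2l}(I-\sT)\preceq O(\Lambda^{-1/2}\log\Lambda)\,I\preceq\tfrac12I .
\end{equation}
Thus $-\frac12I\preceq\sR_j\preceq I$. Since $I-\sR_j=(I-\sD^2)+\sD\Omega_j\sD$, there is also a constant $C_1=C_1(\alpha)\ge16$ such that
\begin{equation}\label{eq:level}
I-\sR_j\preceq C_1(I-\sR_{j-2}),\qquad j=1,3,\dots,q .
\end{equation}
For $j\ge3$, this follows from the second inequality in \eqref{eq:scalar}. For $j=1$, it follows from \eqref{eq:DOD} and $I-\sT\preceq I-\sD^2$.

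\textit{Step 3: safety.} Let $v$ be the starting vector. The rounds $\sR_{-1}$ are safe. Consider a round $\sR_j$ with $j\ge1$ that starts at $w$. By the safety of $\sD$, \eqref{eq:norm} and the last inequality in \eqref{eq:scalar}, every vector in this round has squared norm at most
\[
\|w\|^2+b^j\Omega_j[\sD w]\ \le\ W_j(w):=\|w\|^2+b^j(I-\sR_j)[w].
\]
The spectral theorem gives $W_j(\sR_jw)\le W_j(w)$, so it suffices to bound $W_j$ at the first round of level $j$. There, $w=\sR_{j-2}^{\,k}w'$ with $k=n_{j-2}\ge C_1b^j$ and $\|w'\|\le\|v\|$. By \eqref{eq:level},
\[
W_j(w)\le\|v\|^2\max_{-1/2\le x\le1}x^{2k}\big(1+k(1-x)\big)\le\|v\|^2 .
\]
Indeed, the function being maximized is at most $e^{-k(1-x)}$ on $[0,1]$, and at most $4^{-k}(1+\frac32k)$ on $[-\frac12,0]$.

\textit{Step 4: contraction.} Suppose that $\Lambda\lambda\le z_-\le2\Lambda\lambda$. If $\sT$ has no exceptional eigenvalue, the first round already has norm at most $\Lambda^{-4}$. Otherwise, let $\sT e=\varrho e$ be the exceptional eigenpair, with $\|e\|=1$ and $\varrho>\frac78$. The operator $\sY$ commutes with $\Pi_2$ and has norm at most $\frac16$ on its range. Also $\|\sX\sY e-e\|\le\|\Pi_1e\|+\|\Pi_2e\|$. Therefore
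\[
\varrho\|\Pi_2e\|\le\tfrac16\|\Pi_2\sX\sY e\|\le\tfrac16\big(2\|\Pi_2e\|+\|\Pi_1e\|\big),
\]
which implies $\|\Pi_2e\|\le\|\Pi_1e\|$. Lemma \ref{lem:spec}(i) now gives $\Pi_1[e]\ge1/(4\Lambda)$, and \eqref{eq:long} gives $\Omega_q[e]\ge1/(8\sqrt\Lambda)$.

We have $\|\sD-\varrho^lee^*\|\le\Lambda^{-2}$ and $\|I-\Omega_q\|\le b^q=O(\sqrt\Lambda)$. Hence $\sR_q$ is within $O(\Lambda^{-3/2})$ of $\varrho^{2l}(1-\Omega_q[e])\,ee^*$. It follows that
\[
-\tfrac12I\preceq\sR_q\preceq\Big(1-\frac1{16\sqrt\Lambda}\Big)I .
\]
Since $n_q\ge16\sqrt\Lambda$, the last level has norm below $\frac12$. The earlier levels are nonexpansive.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:small}]
First apply Lemma \ref{lem:damp} with $t_0=m$. By \eqref{eq:sand}, $I-\sT\succeq\frac5{18}(\Pi_1+\Pi_2)$. Since $1-\lambda/z_+\ge1/m$, Lemma \ref{lem:spec} shows that $\Pi_1+\Pi_2\succeq(\Lambda_0m)^{-1}I$ on every cell with $z_-\le\Lambda_0\lambda$, and on all cells if $\lambda=0$. Thus $O(m)$ repetitions of $\sT$ halve the norm on these cells, at a cost of $O(m^{1-s}L^s)$ half-steps. This settles $\lambda=0$.

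For $\lambda>0$, append the schedules of Lemma \ref{lem:amp} for all $\Lambda=2^i\Lambda_0\le L/\lambda$, $i\ge0$. They cover the remaining cells, and they occur only if $L/\lambda\ge2$, in which case $L\le2\kappa$. Since $s<\frac12$, their lengths sum to $O(\sqrt{\kappa/\lambda}\,\log^{3/2}(2+\kappa/\lambda))$.
\end{proof}

\section{Conclusions}\label{sec:con}

We determined the best local halving time that the proximal version of A-NAUM can achieve on \eqref{model} with fixed $\alpha\in(0,2]$ and $\lambda>0$. The answer is exact up to constants for $\alpha\ge\frac12$, and up to a logarithmic factor for $\alpha<\frac12$. Allowing a negative $\beta$ lowers the optimal exponent of $\kappa$ from $\frac12$ to $\frac13$, and no line search that stays in the initial level set lowers it further.

The analysis has several limits. We do not estimate the neighborhood in which the upper bounds hold. Proposition \ref{prop:bal} concerns the first halving and starts from $X^0\ne Y^0$, and the dimension in Proposition \ref{prop:cos} grows with the horizon. The prox-linear update, negative $\alpha$, and varying $\alpha$ or $\lambda$ are not covered. It remains open whether the logarithm in Theorem \ref{thm:small} can be removed, and whether a monotone method can match the schedule of Lemma \ref{lem:amp}.

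\appendix

\section{A technical lemma}

\begin{lemma}\label{lem:tech}
Suppose that $0<\alpha<\frac12$.
\begin{itemize}
\item[\rm(i)] Equation \eqref{eq:s} has a unique solution $s\in(0,\frac12)$. It satisfies $\int_0^\infty g(x)x^{-s-1}dx=0$, and \eqref{eq:psi} holds.
\item[\rm(ii)] There is $C_0=C_0(\alpha)$ such that, for all integers $j\ge1$ and all $\zeta\ge j$,
\[
\sum_{i\ge j}g\big((\zeta/i)^{1/s}\big)\le C_0-c_0(j-\tfrac12).
\]
\end{itemize}
\end{lemma}
\begin{proof}
\textit{Statement (i).} The function $s\mapsto\log\cos\pi s-s\log a$ is strictly concave on $[0,\frac12)$. It vanishes at $0$ with positive slope and tends to $-\infty$ at $\frac12$. So it has exactly one positive zero. Integration by parts and Euler's integrals
\[
\int_0^\infty\frac{x^{-s}}{x+1}\,dx=\frac{\pi}{\sin\pi s},\qquad \mathrm{p.v.}\!\int_0^\infty\frac{x^{-s}}{x-1}\,dx=\pi\cot\pi s
\]
give
\[
\int_0^\infty g(x)x^{-s-1}dx=\frac{\pi(\cos\pi s-a^s)}{s\sin\pi s}=0 .
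\]
The function $g$ is negative on $(0,\frac2{1-a})$ and lies in $(0,\log\frac1a)$ beyond that point. Hence $0<\psi\le\log\frac1a$. Moreover, $\psi$ is continuous and tends to $\log\frac1a$ at infinity. Since $\psi(y)=-sy^s\int_0^yg(x)x^{-s-1}dx$, we have $\psi(y)/y\to s(1+a)/(1-s)$ as $y\to0$. This proves \eqref{eq:psi}.

\textit{Statement (ii).} Let $\chi(y)=g(y^{-1/s})$ and $j'=j-\frac12$. The substitution $x=(\zeta/y)^{1/s}$ gives
\[
\int_{j'}^\infty\chi(y/\zeta)\,dy=-j'\,\psi\big((\zeta/j')^{1/s}\big)\le-c_0j' .
\]
It remains to bound from above the error of the midpoint rule on the intervals $[i-\frac12,i+\frac12]$.

Write $\chi(y)=\min\{\log|y-1|,0\}+\chi_1(y)$. The function $\chi_1$ has bounded variation, because $\chi$ is bounded and monotone on $(0,\frac12]$ and on $[2,\infty)$, while $\chi(y)-\log|y-1|$ is smooth on $[\frac12,2]$. Its total error is at most its variation.

The other part is $\ell(y)=\min\{\log(|y-\zeta|/\zeta),0\}$. On the intervals with $|i-\zeta|<\frac32$, we have $\ell(i)-\ell(y)\le\max\{\log\frac{3}{2|y-\zeta|},0\}$, whose integral over $\mathbb R$ is $3$. The remaining intervals lie in $\{|y-\zeta|\ge1\}$. Their total error is at most the variation of $\ell'$ on the two components of that set, which is at most $2$. So $C_0=\operatorname{Var}(\chi_1)+5$ suffices.
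\end{proof}

\section{Missing proofs in Section \ref{sec:pre}}\label{app:transfer}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
\textit{Statement (i).} Near $\bm x_*$, the matrices inverted in \eqref{iter} are bounded below by $\frac\alpha2I$. So the update maps fix $\bm x_*$, and their first two derivatives are bounded uniformly in $\mu,\sigma>0$. For $j\le N$, the iterates from $\bm x_*+\varepsilon v$ are therefore $\bm x_*+\varepsilon v_j+O(\varepsilon^2)$, where $v_j$ is the trajectory of \eqref{lin} with the same parameters. Hence $\F^j=\varepsilon^2\E_j+O(\varepsilon^3)$, uniformly in the parameters. For small $\varepsilon$, an admissible run that halves the objective would produce a trajectory of the excluded kind.

\textit{Statement (ii).} Prefix the schedule by one half-step on $\xi$ and one on $\eta$, both with parameter $\kappa$. Each lowers $\E$ by $\frac12Q[\delta]$, where $\delta$ is its increment and $Q=(2\alpha-1)G+(\lambda+2\kappa)I\succ0$. Both increments vanish only on $\ker\E$. By compactness, the two steps multiply the energy by at most $1-2\varsigma$, for some $\varsigma>0$.

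Execute each half-step as a full iteration \eqref{iter} in which the other block has a large proximal parameter $S$. These maps are smooth in $(X,Y,1/S)$, including at $1/S=0$, and they fix every zero of $\F_\lambda$. The zeros form the manifold $\{(X_*A,X_*A^{-\top})\}$, where $A$ is orthogonal if $\lambda>0$ and invertible if $\lambda=0$. Its tangent space at $\bm x_*$ is contained in $\ker\E$, and a dimension count over the cells shows that they are equal.

Every nearby point can thus be written as $\bm x+\varepsilon v$, where $\bm x$ is a zero near $\bm x_*$ and $v$ is a Euclidean unit vector orthogonal to $\ker\E$. Taylor expansion at $\bm x$ gives $\F^j=\varepsilon^2(\E_j+o(1))$ for $j\le N+2$, uniformly in $v$, as $(\bm x,\varepsilon,1/S)\to(\bm x_*,0,0)$. For large $S$ and a small neighborhood, we obtain
\begin{equation}\label{eq:period}
\F^j\le(1-\varsigma)\F^0\quad(2\le j\le N+2),\qquad \F^{N+2}\le\tfrac12\F^0,
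\end{equation}
and each step has squared length $O(\F^0)$.

Next, put $Q_\nu(Y)=(2\alpha-1)Y^\top Y+(\lambda+2\nu)I$, $\Delta_1=U-X$ and $\Delta_2=V-Y$. Since $\F_\lambda$ is quadratic in each block, \eqref{iter} gives
\[
\F_\lambda(X,Y)-\F_\lambda(U,V)=\tfrac12\langle\Delta_1Q_\mu(Y),\Delta_1\rangle+\tfrac12\langle\Delta_2Q_\sigma(U),\Delta_2\rangle+(\alpha-1)\langle Y\Delta_1^\top U,\Delta_2\rangle .
\]
If the half-step has $Q_\nu(X_*)\succ0$, then for large $S$ the last term is absorbed by the first two. The step then satisfies \eqref{test} with $\F^k$ in place of $\mathcal R_k$, provided $c$ is small. This applies to the first two steps, and to all steps if $\alpha\ge\frac12$. With \eqref{eq:period}, it proves $T\le N+2$.

If $\alpha<\frac12$, choose $p_k\equiv p$ with $(1-p)^{N+2}\ge1-\varsigma/2$. Then $\mathcal R_j\ge(1-\varsigma/2)\F^0$ during the period, and \eqref{eq:period} implies \eqref{test} for the remaining steps when $c$ is small.

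The safeguards on the trial parameters in \cite[Algorithm 1]{ywzl} are inactive if its inputs $\mu^{\min},\sigma^{\min}$ are small and its inputs $\sigma^{\max},\gamma$ are large. Finally, $\mathcal R_k\ge\F^k$ at the start of each period, so the argument can be repeated. The path lengths of successive periods are bounded by a geometric series with sum $O(\sqrt{\F^0})$. The iterates therefore remain in the neighborhood if they start close enough to $\bm x_*$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{agz} N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. arXiv:2103.01338.
\bibitem{ap} J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879.
\bibitem{boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{gll} L. Grippo, F. Lampariello, and S. Lucidi. A nonmonotone line search technique for Newton's method. \emph{SIAM J. Numer. Anal.}, 23, 1986.
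\bibitem{hu} E. Hu. Spectral thresholds and observation masks for factor agreement in low-rank PSD learning. arXiv:1811.01198 (revised version).
\bibitem{li} X. Li, Z. Zhu, Q. Li, and K. Liu. A provable splitting approach for symmetric nonnegative matrix factorization. arXiv:2301.10499.
\bibitem{nish} R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan. A general analysis of the convergence of ADMM. arXiv:1502.02009.
\bibitem{oru} I. V. Oseledets, M. V. Rakhuba, and A. Uschmajew. Local convergence of alternating low-rank optimization methods with overrelaxation. arXiv:2111.14758.
\bibitem{st} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{wach} E. Wachspress. \emph{The ADI Model Problem}. Springer, 2013.
\bibitem{wmyz} B. Wang, S. Ma, J. Yang, and D. Zhou. Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum. arXiv:2410.08890.
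\bibitem{wyz} Z. Wen, W. Yin, and Y. Zhang. Solving a low-rank factorization model for matrix completion by a nonlinear successive over-relaxation algorithm. \emph{Math. Program. Comput.}, 4, 2012.
\bibitem{ypc} L. Yang, T. K. Pong, and X. Chen. A nonmonotone alternating updating method for a class of matrix factorization problems. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{ywzl} L. Yang, H. Wan, M. Zhang, and L. Liang. Fast and effective computation of generalized symmetric matrix factorization. arXiv:2603.19147.
\bibitem{young} D. Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. and Phys.}, 32, 1953.
\bibitem{zh} H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. \emph{SIAM J. Optim.}, 14, 2004.
\bibitem{zhu} Z. Zhu, X. Li, K. Liu, and Q. Li. Dropping symmetry for fast symmetric nonnegative matrix factorization. arXiv:1811.05642.
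\end{thebibliography}

\end{document}
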